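# Size-Independent Big-M Values and Fixed-Parameter Approximation for Interdiction of Power Grids with Distributed Reserves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $N-k$ interdiction problem asks for $k$ components whose loss forces the most load shed. Known valid big-$M$ values for its direct current formulation grow with the number $n$ of buses. We study networks with bounded degree and bounded data that have a dispatch serving all demand with a fixed margin on every branch, and with two-sided generation reserve within a bounded distance of every bus. For these networks we prove that big-$M$ values of size $2^{O(k)}$ are valid, independently of $n$, and that exponential dependence on $k$ is necessary. We also prove that the optimal load shed is determined, up to an exponentially small error, by a neighborhood of the attack. This gives an algorithm that finds a worst attack, up to additive error $\varepsilon$, in time linear in $n$ for fixed $k$ and $\varepsilon$. The algorithm extends to the nonconvex alternating current model when imbalances are penalized, angle and voltage ranges are sufficiently narrow, and the admittance matrix grounded at the reserves has uniformly bounded inverses. If reserves may lie at logarithmic distance, the required big-$M$ can be linear in $n$ and the problem is W[1]-hard.

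**Keywords:** interdiction, optimal power flow, big-$M$, grounded Laplacian, parameterized complexity

## 1 Introduction

In power flow interdiction, an attacker removes at most $k$ branches, buses, or generators, and the operator redispatches to shed as little load as possible. Under direct current optimal power flow (DCOPF), the usual solution method dualizes the operator's problem and bounds the dual variables by big-$M$ constants. Mastin, Hofgard, and Watson [1] prove valid constants for this formulation. On an 8412-bus model of Texas, their bound on nodal prices is $2.21\times10^7$, which is too large for the solver. They therefore cap prices at 3 and lose the optimality guarantee. Even then, $k=4$ is not solved in four days. They suggest that some dependence of the price bound on network size is unavoidable.

This raises two questions. When can big-$M$ values depend on the size of the attack rather than the size of the grid? When can the worst attack be found without a search that grows like $n^k$? The obstacle to both is that an outage changes flows far from where it occurs, and one overloaded branch can force curtailment everywhere.

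We answer both questions for *$K$-flexible* networks. These have degrees and data bounded by $K$, and a dispatch that serves all demand with margin $1/K$ on every branch. In that dispatch, every bus is within a bounded distance of a bus whose generation can move up or down by $1/K$. Nothing else is assumed about the topology, and attacks may create islands. For fixed $K$ we prove the following.

1. All dual variables are bounded in terms of the demand within distance $O(k)$ of the attack (Theorem 1). Big-$M$ values of size $2^{O(k)}$ are therefore valid, and $2^{\Omega(k)}$ can be necessary (Proposition 1). If balls in the network grow polynomially, the bound is polynomial in $k$.
2. The optimal load shed agrees with that of a subproblem of radius $\rho$ around the attack, up to an error that decays exponentially in $\rho/k$ (Theorem 2).
3. An attack within additive error $\varepsilon$ of the worst can be found in time $f(k,\varepsilon)\,n$ (Theorem 3).
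4. Statements 2 and 3 hold for the globally optimal response under the alternating current (AC) equations (Theorem 4). This requires penalized imbalances, a complex version of the reserve condition, and angle and voltage ranges below a threshold that depends only on $K$.

The assumptions cannot simply be dropped. Without branch margins, the required big-$M$ can be nearly linear in $n$ for $k=1$. With reserves at distance $O(\log n)$, it can be linear in $n$, and the problem becomes W[1]-hard (Propositions 1 and 2). The results are asymptotic: the constants are large, and we have not tested the assumptions on the systems in [1].

The main tool joins a post-attack power flow near the attack to the pre-attack flow far away. We cut off the change in angles, first by value and then by distance. The resulting error at each bus is small relative to the weight placed there on the pre-attack flow. The margin of that flow absorbs the error once it is routed to the reserves. The relevant Laplacian is thus grounded at all reserve buses, and the relevant quantity is the row-sum norm of its inverse.

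Section 2 reviews earlier work, and Section 3 gives the model. Section 4 proves the big-$M$ bound. Section 5 gives the algorithm and the lower bounds. Section 6 treats the AC model and defense planning, and Section 7 concludes.

## 2 Literature Review

Single-level formulations of DCOPF interdiction appear in [2]. Provable big-$M$ values are derived in [3, 4] and, with bus and generator attacks, in [1]. The bounds in [1] are proportional to total demand, and its spectral bounds ground the Laplacian at one bus. For general linear bilevel programs, verifying a big-$M$ value is hard [5], although valid values of polynomial encoding length can be computed [6].

Scalable approaches to interdiction include Benders decomposition under an assumption on load shed [7], a network flow relaxation [8], and a conic relaxation of the AC model [9]. Certified screening methods prune pairs of outages at a fixed dispatch [10, 11]. We know of no earlier algorithm for DC or AC interdiction with redispatch on meshed networks that has an arbitrarily small guaranteed error and a running time whose exponent is independent of $k$.

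Two lines of work on locality are closest to ours. Guo et al. study how line failures propagate [12] and show that feedback control can confine them to areas joined by bridges [13]. We do not need bridges. Shin, Anitescu, and Zavala [14] prove exponential decay of sensitivity for nonlinear programs on graphs. Their result concerns small perturbations of a local solution that satisfies strong second-order sufficiency and linear independence of the active constraints. Outages are not small perturbations, load-shedding programs are typically degenerate, and interdiction needs global optima.

We borrow several standard tools. These are the random walk description of electrical currents [15], exponential weights for inverses of sparse matrices [16], and fixed-point arguments for AC power flow [17]. Truncation by level sets is familiar from elliptic equations, and the passage from locality to linear time on bounded-degree graphs is in the spirit of [18].

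## 3 DCOPF Model

We use the model of [1] without phase angle bounds. Table 1 lists the main notation.

**Table 1** Notation

| Symbol | Description |
|---|---|
| $B$, $n$ | set and number of buses |
| $o(l),d(l),X_l,F_l$ | ends, positive reactance, and capacity of branch $l$ |
| $R_b$, $V_b$ | demand and total generation capacity at bus $b$ |
| $R'_b$ | larger of $R_b$ and the total minimum generation at $b$ |
| $A$, $Z(A)$ | attack and its optimal load shed plus overgeneration |
| $T$, $m$ | set and number of terminals of the attack |
| $N_\rho$ | buses within distance $\rho$ of $T$ in the intact network |
| $\mathrm{vol}(\rho)$ | largest number of buses in a ball of radius $\rho$ |

An attack $A$ consists of at most $k$ components from an arbitrary given set of targets. Attacking a bus disables its branches and generators. A bus is a *terminal* if it is attacked, hosts an attacked generator, or is an end of a disabled branch. Distances count branches.

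For angles $\theta$, let $f_l(\theta)=(\theta_{o(l)}-\theta_{d(l)})/X_l$. Let $x^A_b(\theta)$ be the net flow leaving $b$ on surviving branches. Let $0\le P_b^-\le P_b^+\le V_b$ be the total limits of the surviving generators at $b$. The cost of injecting $x$ at $b$ is

$$\psi_b^A(x)=\min\{r+v:\ p+r-v=R_b+x,\ P_b^-\le p\le P_b^+,\ 0\le r\le R_b,\ 0\le v\le V_b\}.$$

This function is convex. It is finite on an interval containing $0$ and is 1-Lipschitz there, and $\psi_b^A(0)\le R'_b$. We omit the superscript for the intact network. If $b\notin T$, then $\psi_b^A=\psi_b$ and $x_b^A=x_b$. The operator solves

**(DCOPF-Primal)**
$$Z(A)=\min_\theta\ \sum_b\psi_b^A(x_b^A(\theta))\quad\text{s.t.}\quad |f_l(\theta)|\le F_l\ \text{ on surviving branches}.$$

Put $H_b(\lambda)=\min_x\{\psi^A_b(x)-\lambda x\}$. With $l$ ranging over surviving branches, linear programming duality gives

**(DCOPF-Dual)**
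$$Z(A)=\max\ \sum_bH_b(\lambda_b)-\sum_lF_l|\phi_l|\quad\text{s.t.}\quad \phi_l+\lambda_{o(l)}-\lambda_{d(l)}=-X_l\mu_l,\quad \mu\text{ a circulation}.$$

This is the dual in [1] for a fixed attack, with $\phi=\phi^+-\phi^-$ and the multipliers of the bus-level bounds optimized out. The big-$M$ values in [1] bound $|\lambda_b|$, $|\phi_l|$, $|\mu_l|$, and differences of two prices $\lambda_b$.

A circulation is orthogonal to angle differences. Hence every dual feasible point satisfies

$$\sum_b\lambda_bx_b^A(\theta)+\sum_l\phi_lf_l(\theta)=0\qquad\text{for all }\theta.\tag{1}$$

The next lemma combines the shifting argument of [1, Lemma 4] with the fact that a unit electrical current has magnitude at most one on each branch.

**Lemma 1** Some optimal dual solution satisfies, for all buses $a,b$ of every island $I$,
$$|\lambda_a-\lambda_b|\le\sum_{l\in I}|\phi_l|,\qquad|\lambda_b|\le1+\sum_{l\in I}|\phi_l|.$$

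*Proof* The first inequality is (1) applied to the unit current from $a$ to $b$. For $\lambda\ge1$, the minimum defining $H_b$ is attained at the right end of the domain of $\psi_b^A$, which is nonnegative. So $H_b$ is nonincreasing on $[1,\infty)$. Likewise it is nondecreasing on $(-\infty,-1]$. Adding a constant to $\lambda$ on an island preserves feasibility. We may therefore assume $\min_I\lambda\le1$ and $\max_I\lambda\ge-1$, which gives the second inequality. ∎

For $U\subseteq B$, let $\mathcal L_U$ be the principal submatrix on $U$ of the intact Laplacian with weights $1/X_l$. The norm $\|\cdot\|_\infty$ is the largest absolute row sum.

**Definition 1** Let $K\ge2$ be an integer and $\delta=1/K$. A network is *$K$-flexible* if the following hold.

- (i) Each bus $b$ has at most $K$ branches and at most $K$ generators, $\sum_{l\ni b}1/X_l\le K$, and $R_b'\le K$. Each branch has $X_lF_l\le K$.
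- (ii) There are angles $\theta^0$ of zero cost in the intact network with $|f_l(\theta^0)|\le F_l-\delta$ for all $l$. There is a set $S$ of *reserve buses* such that, for $b\in S$, $\psi_b$ vanishes within distance $\delta$ of $x_b(\theta^0)$.
- (iii) $\mathcal L_{B\setminus S}$ is invertible and $\|\mathcal L_{B\setminus S}^{-1}\|_\infty\le K$.

Note that $m\le2Kk$. The dispatch $\theta^0$ need not be economic. Up to a change of $K$, condition (iii) says that reserves are nearby. To see this, consider the random walk that chooses a branch with probability proportional to $1/X_l$.

**Lemma 2** Assume (i) and (ii). If every bus is within distance $r$ of $S$, then $\|\mathcal L_{B\setminus S}^{-1}\|_\infty\le rK^{3r+2}$. Conversely, (iii) implies that the walk reaches $S$ in at most $K^2$ expected steps from every bus, and that $\|\mathcal L_U^{-1}\|_\infty\le K$ for all $U\subseteq B\setminus S$.

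*Proof* We have $X_l\le K/F_l\le K^2$. So weighted degrees lie in $[K^{-2},K]$, and each branch at the current bus is chosen with probability at least $K^{-3}$. Entry $(a,b)$ of $\mathcal L_U^{-1}$ is the expected number of visits to $b$, starting from $a$ and before leaving $U$, divided by the weighted degree of $b$ [15]. This is monotone in $U$, which gives both converse statements. For the first statement, the walk reaches $S$ within $r$ steps with probability at least $K^{-3r}$. Its expected hitting time is therefore at most $rK^{3r}$. ∎

From now on, $C$ and the constants in $O(\cdot)$ depend only on $K$. We say that the network has *growth degree* $\nu$ if $\mathrm{vol}(\rho)\le K(1+\rho)^\nu$ for all $\rho$. Under that hypothesis, constants may also depend on $\nu$.

## 4 Local Bounds from Grounded Laplacians

Fix a nonempty attack and an integer $\rho\ge1$. The *local problem* has angles only on $N_\rho$, and it imposes limits only on surviving branches with both ends in $N_\rho$. It minimizes the cost of the buses in $N_{\rho-1}$. Its value $Z_\rho(A)$ is at most $Z(A)$.

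To extend a local solution, we need a cutoff function whose errors are small relative to a weight $\omega$.

**Lemma 3** Let $0<\eta\le1$, and let $Y\subset\mathbb R$ be a finite union of intervals of total length at most $\Lambda$. There are a continuously differentiable function $\Phi(y,s)$ and a function $\omega(y,s)\in(0,1]$, defined for $y\in\mathbb R$ and $s\ge0$, with the following properties.

- (a) $\partial_y\Phi=1-\omega$ and $|\partial_s\Phi|\le\eta\omega$, and $\log\omega$ is $\eta$-Lipschitz in each variable.
- (b) If $s\ge2\Lambda/\eta$, then $\Phi=0$ and $\omega=1$. If $y\notin Y$, then $\omega=1$.
- (c) $\omega(y,0)\le2\exp(-\eta\,\mathrm{dist}(y,\mathbb R\setminus Y))$.

*Proof* Define
$$\omega_1(y)=e^{-\eta\,\mathrm{dist}(y,\mathbb R\setminus Y)},\qquad P(y)=\int_{-\infty}^y(1-\omega_1)\in[0,\Lambda],\qquad W(p)=\min(1,e^{\eta p}),$$
$$\omega_2(y,s)=W(P(y)+\eta s-2\Lambda),\qquad\Phi(y,s)=\int_0^{P(y)}\bigl(1-W(p+\eta s-2\Lambda)\bigr)\,dp,$$
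and $\omega=1-(1-\omega_1)(1-\omega_2)$. Then $\partial_y\Phi=1-\omega$, and
$$\partial_s\Phi=-\eta\bigl(\omega_2-W(\eta s-2\Lambda)\bigr)\in[-\eta\omega,0].$$
Both $\log\omega_1$ and $\log\omega_2$ are $\eta$-Lipschitz in each variable. Each partial derivative of $\omega$ is therefore at most $\eta[(1-\omega_2)\omega_1+(1-\omega_1)\omega_2]\le\eta\omega$ in magnitude, almost everywhere. This proves (a), and (b) is immediate. Finally, $\omega_2(y,0)\le e^{-\eta\Lambda}\le\omega_1(y)$ and $\omega\le\omega_1+\omega_2$, which gives (c). ∎

In the next lemma, terms multiplied by $1-w_b=0$ are read as zero.

**Lemma 4** There is $\eta=\eta(K)>0$ with the following property. In a $K$-flexible network, let $Y$ and $\Lambda$ be as in Lemma 3, and let $\rho\ge2\Lambda/\eta$. Let $\theta$ be feasible for the local problem, and put $y_b=\theta_b-\theta_b^0$. Then there are angles $\theta'$ on all of $B$ and weights $w_b\in(0,1]$ such that:

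- (a) $w_b=1$ if $b\notin N_{\rho-1}$ or $y_b\notin Y$, and $w_t\le2\exp(-\eta\,\mathrm{dist}(y_t,\mathbb R\setminus Y))$ for $t\in T$.
- (b) For each end $b$ of each surviving branch $l$,
$$|f_l(\theta')-w_bf_l(\theta^0)-(1-w_b)f_l(\theta)|\le\delta w_b/2.$$
- (c) The residual $e_b=x_b^A(\theta')-w_bx_b^A(\theta^0)-(1-w_b)x_b^A(\theta)$ satisfies $|e_b|\le\delta w_b/2$, and $e_b=0$ for $b\notin S\cup T$.

*Proof* Let $s_b=\mathrm{dist}(b,T)$. On $N_\rho$, put $w_b=\omega(y_b,s_b)$ and $\Phi_b=\Phi(y_b,s_b)$. Elsewhere put $w_b=1$ and $\Phi_b=0$. Lemma 3 gives (a).

Consider a surviving branch with ends $a,b\in N_\rho$. We have $|y_a-y_b|\le2K$ and $|s_a-s_b|\le1$. For $\eta\le1/(3K)$, Lemma 3(a) shows that $\omega=w_a(1+O(\eta))$ along the segment from $(y_a,s_a)$ to $(y_b,s_b)$. Integrating the gradient of $\Phi$ along this segment gives
$$w_b=w_a(1+O(\eta)),\qquad\Phi_a-\Phi_b=(1-w_a)(y_a-y_b)+O(\eta w_a).\tag{2}$$
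On every other surviving branch, $w=1$ and $\Phi=0$ at both ends, so (2) holds there too. Thus, for $\hat\theta=\theta^0+\Phi$, the discrepancies in (b) and the residuals $\hat e_b$ in (c) are all $O(\eta w_b)$.

Let $U=B\setminus(S\cup T)$ and $\mathbf W=\mathrm{diag}(w_b)_{b\in U}$. All branches meeting $U$ survive. By (2), $\|\mathbf W^{-1}\mathcal L_U\mathbf W-\mathcal L_U\|_\infty=O(\eta)$, which is at most $1/(2K)$ for small $\eta$. Lemma 2 and the Neumann series then give
$$\|\mathbf W^{-1}\mathcal L_U^{-1}\mathbf W\|_\infty\le2K.\tag{3}$$

Put $h=-\mathcal L_U^{-1}\hat e_U$ on $U$ and $h=0$ elsewhere. By (3), $h_b=O(\eta w_b)$. For $\theta'=\hat\theta+h$, the residuals vanish on $U$, and all discrepancies and residuals remain $O(\eta w_b)$. A sufficiently small $\eta$ gives (b) and (c). ∎

Write $x'_b=x_b^A(\theta')$. By (b), $\theta'$ satisfies all branch limits. For $b\notin T$, the injection $x'_b$ is a convex combination of $x_b(\theta)$ and the point $x_b(\theta^0)+e_b/w_b$, and the latter has zero cost. Also, injections under feasible flows have magnitude at most $K^2$. Therefore
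$$\psi_b(x'_b)\le(1-w_b)\,\psi_b(x_b(\theta))\quad(b\notin T),\qquad|x'_t-x_t^A(\theta)|\le3K^2w_t\quad(t\in T).\tag{4}$$

The following covering lemma lets us choose $Y$ with length linear in $k$.

**Lemma 5** Let $y_1,\dots,y_m$ be real numbers, and divide $\mathbb R$ into cells $[j\kappa,(j+1)\kappa)$, where $\kappa>0$. One can mark at most $4m$ cells, including every cell that contains a point, with the following property. In each *block*, meaning a maximal run of marked cells, the $p$-th point from either end is at distance at least $p\kappa$ from that end.

*Proof* Call a run of consecutive cells *dense* if its number of cells is at most twice its number of points. Mark all cells in dense runs. A minimal family of dense runs covering the marked cells covers each cell at most twice. So at most $4m$ cells are marked.

Consider the run from the unmarked cell next to a block to the cell of the $p$-th point from that end. It is not dense, so it has more than $2p$ cells. At least $2p-1\ge p$ whole cells therefore separate the point from the end of the block. ∎

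**Theorem 1** Let $A$ be an attack of at most $k$ components on a $K$-flexible network, and put
$$M(A)=C\Bigl(k+\sum_{b\in N_{Ck}}R'_b\Bigr)$$
for a sufficiently large $C=C(K)$. Then $Z(A)\le M(A)$, and some optimal dual solution satisfies
$$\max_b|\lambda_b|\le M(A),\qquad\sum_l|\phi_l|\le M(A),\qquad\max_l|\mu_l|\le M(A).$$
In particular, the formulation of [1] is exact with big-$M$ values $2^{O(k)}$. Under growth degree $\nu$, it is exact with big-$M$ values $O(k^{\nu+1})$.

*Proof* For $A=\emptyset$ the zero dual solution is optimal, so assume $A\ne\emptyset$. Take an optimal dual solution as in Lemma 1. We test it against a state that carries almost no flow near the attack.

*Step 1: the test state.* We apply Lemma 4 to $\theta=0$, so that $y_b=-\theta_b^0$. Call $y_b$ the *level* of $b$. Levels differ by at most $K$ across every branch of the intact network.

Apply Lemma 5 to the levels of the terminals, and let $Y$ be the union of the marked cells. By Lemma 4(a) and (4), the terminals of any one block satisfy
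$$\sum_t|x'_t|\le\frac{12K^2}{e^{\eta\kappa}-1}\le\frac\delta{32}.\tag{5}$$
Here we fix $\kappa=\kappa(K)\ge6K^3$ large enough for the last inequality. We may take $\Lambda=4m\kappa$ and $\rho=\lceil2\Lambda/\eta\rceil=O(k)$. Put $R_A=\sum_{b\in N_\rho}R'_b$.

*Step 2: weak duality with margins.* Let $S^*$ be the set of reserve buses whose levels are outside $Y$. These buses are not terminals, and they have $w_b=1$. So $\psi_b$ vanishes within $\delta/2$ of $x_b'$, and
$$H_b(\lambda_b)\le-\lambda_bx_b'-\tfrac\delta2|\lambda_b|\qquad(b\in S^*).$$
For the other nonterminals, (4) gives $H_b(\lambda_b)\le(1-w_b)R'_b-\lambda_bx'_b$. For terminals, $H_t(\lambda_t)\le R'_t$. Since $\theta=0$, Lemma 4(b) gives $|f_l(\theta')|\le F_l-\delta/2$. Hence
$$-F_l|\phi_l|\le-\phi_lf_l(\theta')-\tfrac\delta2|\phi_l|.$$
Add these inequalities and apply (1) to $\theta'$. Writing $\Sigma=\sum_l|\phi_l|+\sum_{b\in S^*}|\lambda_b|$, we obtain
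$$Z(A)\le R_A-\tfrac\delta2\Sigma+\sum_{t\in T}|x'_t||\lambda_t|.\tag{6}$$

*Step 3: crossing an unmarked cell.* Run the random walk on the attacked network, and stop it on $S^*$. A path from one side of an unmarked cell to the other visits a bus whose level is within $K$ of the cell's midpoint. All buses within distance $2K^2$ of that bus have levels in the cell. None of them is a terminal, and those that are reserve buses belong to $S^*$.

For the next $2K^2$ steps, the walk therefore behaves as it does in the intact network. By Lemma 2 and Markov's inequality, it stops during those steps with probability at least $1/2$. This has two consequences.

First, an island that misses $S^*$ has all its terminals in one block. Second, the walk crosses $p$ gaps between blocks with probability at most $2^{-p}$, by the strong Markov property. Let $\pi_t(b)$ be the probability that the stopped walk from $t$ visits $b$. Let $T^*$ be the set of terminals whose islands meet $S^*$. Summing (5) over the blocks on either side of $y_b$ gives
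$$\sum_{t\in T^*}|x'_t|\,\pi_t(b)\le2\cdot\frac\delta{32}\sum_{p\ge0}2^{-p}=\frac\delta8\qquad\text{for every }b.\tag{7}$$

*Step 4: prices at terminals.* For $t\in T^*$, let $i^t$ be the unit current from $t$ to the grounded set $S^*$. It delivers $\pi_t(b)$ to $b\in S^*$. Moreover, $i_l^t$ is the expected net number of crossings of $l$ by the walk [15]. Restart the walk at its first visit to an end of $l$. Since a unit current is at most one on each branch, we get $|i_l^t|\le\pi_t(o(l))+\pi_t(d(l))$. Identity (1) for this current yields
$$|\lambda_t|\le\sum_{b\in S^*}\pi_t(b)|\lambda_b|+\sum_l|i_l^t||\phi_l|.$$
By (7), in the resulting bound on $\sum_{t\in T^*}|x'_t||\lambda_t|$, each $|\lambda_b|$ and each $|\phi_l|$ has coefficient at most $\delta/4$. Only branches in islands that meet $S^*$ appear.

For an island $I$ that misses $S^*$, Lemma 1 and (5) bound the contribution of its terminals by $\frac\delta{32}(1+\sum_{l\in I}|\phi_l|)$. At most $m$ such islands contain a terminal. Altogether, the last sum in (6) is at most $\frac\delta4\Sigma+m$, so
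$$Z(A)+\tfrac\delta4\Sigma\le R_A+m.$$

Since $Z(A)\ge0$, this bounds both $Z(A)$ and $\sum_l|\phi_l|$. Lemma 1 then bounds $\lambda$, and the dual constraint gives $|\mu_l|\le2K\sum_{l'}|\phi_{l'}|$. The final statements follow from $R_A\le Km\,\mathrm{vol}(\rho)$ and $\mathrm{vol}(\rho)\le K^{\rho+1}$. ∎

## 5 Computational Complexity

### 5.1 Locality and a Linear-Time Algorithm

Theorem 1 bounds the cost of a small imbalance at the terminals. That is the only error left by Lemma 4.

**Theorem 2** Let $A$ be a nonempty attack of at most $k$ components on a $K$-flexible network, and let $\Gamma\ge M(A)$. For every integer $\rho\ge1$,
$$0\le Z(A)-Z_\rho(A)\le Ck\,\Gamma\,e^{-\rho/(Ck)}.\tag{8}$$

*Proof* Let $\theta$ solve the local problem. Let $Y$ be the union of the intervals of radius $\eta\rho/(4m)$ centered at the $y_t$, $t\in T$. Its length is at most $\Lambda=\eta\rho/2$, so Lemma 4 applies. It gives $w_t\le2e^{-\eta^2\rho/(4m)}$ for all $t\in T$.

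Take the dual solution of Theorem 1. Bound $H_b(\lambda_b)$ by evaluating at $x_b'$ for $b\notin T$, and at $x_t^A(\theta)$ for $t\in T$. Also use $-F_l|\phi_l|\le-\phi_lf_l(\theta')$. By (1) and (4),
$$Z(A)\le Z_\rho(A)+\sum_{t\in T}\lambda_t\bigl(x'_t-x_t^A(\theta)\bigr)\le Z_\rho(A)+6K^2m\,\Gamma e^{-\eta^2\rho/(4m)}.\qquad∎$$

In the next theorem, running times omit a polynomial factor in the bit length of the individual data. The algorithm needs $K$, but it does not need $\theta^0$ or $S$.

**Theorem 3** For a $K$-flexible network and $0<\varepsilon\le1/2$, one can find an attack $\hat A$ of at most $k$ components such that
$$Z(\hat A)\ge\max_{|A|\le k}Z(A)-\varepsilon$$
in time $2^{O(k^3+k^2\log(1/\varepsilon))}\,n$. Under growth degree $\nu$, the time is $(k+\log(1/\varepsilon))^{O(k)}\,n$.

*Proof* Let $\Gamma$ be the uniform bound on $M(A)$ from Theorem 1. Choose $\rho=O(k\log(k\Gamma/\varepsilon))$ so that the error in (8) is at most $\varepsilon/4$.

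Form a graph on the targets by joining two of them if their terminal sets are within distance $2\rho+1$. This graph has $O(n)$ vertices, and its degrees are at most some $\Delta=O(\mathrm{vol}(2\rho+3))$. A *cluster* is a connected set of at most $k$ targets. Two clusters are *compatible* if they are disjoint and no edge joins them.

The connected components of an attack are pairwise compatible clusters $A_1,\dots,A_q$. Their neighborhoods $N_\rho$ are disjoint and nonadjacent, so
$$Z_\rho(A)=\sum_iZ_\rho(A_i).$$
Conversely, pairwise compatible clusters of total size at most $k$ are the components of an attack.

Each vertex lies in at most $(e\Delta)^j$ connected sets of size $j$ [19]. We can therefore list all clusters and solve their local problems in time $(k\Delta)^{O(k)}n$. It suffices to compute each value to accuracy $\varepsilon/(4k)$. Let $\hat Z(A)$ be the sum of the computed values over the components of $A$. Then $|\hat Z(A)-Z(A)|\le\varepsilon/2$ for every attack, so it remains to maximize $\hat Z$.

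For each size $j$, keep the $k(\Delta+1)(e\Delta)^j+1$ clusters of largest value, or all of them if there are fewer. Suppose an optimal family contains a discarded cluster of size $j$. At most $k(\Delta+1)(e\Delta)^j$ clusters of size $j$ are incompatible with some other member of the family. So a kept cluster can replace the discarded one without loss.

Hence some optimal family uses only kept clusters. There are $(k\Delta)^{O(k)}$ families of kept clusters with total size at most $k$, and we try them all.

In general, $\rho=O(k^2+k\log(1/\varepsilon))$ and $\Delta=2^{O(\rho)}$. Under growth degree $\nu$, $\rho=O(k\log(k/\varepsilon))$ and $\Delta=O(\rho^\nu)$. These give the stated times. ∎

The algorithm also certifies its answer, since no attack has value above $\hat Z(\hat A)+\varepsilon/2$.

### 5.2 Lower Bounds

Call $M$ a *valid cap* if adding the constraints $|\lambda_b|\le M$ to every attack's dual leaves the optimal interdiction value unchanged. Large load shed forces a large cap.

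**Lemma 6** Suppose (i) holds and the intact network has feasible angles $\theta^0$ of zero cost. Then every valid cap satisfies
$$\max_{|A|\le k}Z(A)\le2Kk(K+K^2M).$$

*Proof* Use $H_b(\lambda_b)\le-\lambda_bx_b^A(\theta^0)$ for $b\notin T$, and $H_t(\lambda_t)\le K$ for $t\in T$. Also use $-F_l|\phi_l|\le-\phi_lf_l(\theta^0)$. By (1), the dual objective is at most $\sum_{t\in T}(K+\lambda_tx_t^A(\theta^0))\le m(K+K^2M)$. ∎

In the examples below, minimum generation is zero. An *empty* bus has neither demand nor generation.

**Proposition 1** For every $k\ge2$ there is a 20-flexible network in which every valid cap is $\Omega(2^{k/2})$. If the branch margin in (ii) is dropped, there are networks in which every valid cap is $\Omega(n/\log n)$ for $k=1$.

*Proof* A *free* bus has demand 20 and generation capacity 40, so its cost vanishes on $[-20,20]$. We use two kinds of segments, each running from one free bus to the next.

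A *load segment* consists of a branch with $(X,F)=(1,11)$, then a bus with demand 10 and no generation, then a branch with $(X,F)=(1,1)$. Suppose the middle bus sheds $r$ and the second branch carries $f\ge-1$. Then the angle drop across the segment is $10-r+2f\ge8-r$.

A *control segment* consists of two parallel branches with $(X,F)=(1,9/4)$, then an empty bus, then a branch with $(X,F)=(2,5)$. If one parallel branch is removed, the drop is at most $27/4$.

Let $D=\lfloor k/2\rfloor$. Take one path of $k$ control segments and $2^D$ paths of $k$ load segments. Join the first bus of the control path to the first buses of the load paths by a complete binary tree of depth $D$, rooted on the control path. Join the last buses in the same way. All tree buses are free, and tree branches have $(X,F)=(1,1)$.

A drop of 10 on each segment, with no flow in the trees, serves all demand with margin at least $1/4$. All free buses are then reserve buses, and the other buses are pairwise nonadjacent. So the network is 20-flexible.

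Now remove one parallel branch from each control segment. The drop along any load path is at most $27k/4+2D\le31k/4$. Each load path therefore sheds at least $k/4$. The total is at least $2^Dk/4$, and Lemma 6 gives the first claim.

For the second claim, use one control segment whose parallel branches have capacity 2. Give each load path $j\ge2$ segments, and take $D=4j-5$. All demand can be served with a drop of 10 on the control segment, 8 on each load segment, and 1 on each tree branch, since $10+2D=8j$. The free buses are still reserve buses.

Removing one parallel branch reduces the largest control drop to 6, so every load path sheds at least 4. Since $n=\Theta(j2^D)$, Lemma 6 gives the claim. ∎

The next result shows that the distance to reserves cannot be relaxed from bounded to logarithmic. It also shows that a bound on the smallest eigenvalue of the grounded Laplacian cannot replace condition (iii).

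**Proposition 2** There is a class of networks satisfying (i) and (ii) for an absolute constant $K$, with the following properties. All reactances equal one, every bus is within distance $O(\log n)$ of $S$, and the smallest eigenvalue of $\mathcal L_{B\setminus S}$ is at least $3-2\sqrt2$. With the branches as targets:

- (a) Valid caps must be $\Omega(n)$ on some of these networks for $k=1$.
- (b) Approximating $\max_{|A|\le k}Z(A)$ within additive error 1 is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis, it cannot be done in time $f(k)n^{o(k)}$ for any computable $f$.

*Proof* We reduce from deciding whether a graph $\mathcal H$ has an independent set of size $k$. That problem has both hardness properties in (b) [20, 21].

*Construction.* Let $D\ge2$ be the least power of two that is at least the maximum degree of $\mathcal H$. Let $W\ge32kD$ be a power of two. Create one *bundle* for each edge, shared by its two vertices. Add private bundles until every vertex has exactly $D$.

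A bundle consists of $W$ disjoint *feeders*. A feeder is a branch from a *source*, with demand 4 and generation capacity 9, to a *sink*, with demand 5 and generation capacity 4. A source has zero cost for injections in $[-4,5]$. A sink withdrawing $q\in[-4,5]$ has cost $\max(1-q,0)$.

Each vertex has two complete binary trees with $DW$ leaves and empty internal buses. The leaves of one are the sources of its bundles, and the leaves of the other are the sinks. Each bundle occupies a complete subtree. The two roots are joined by two parallel *ties* of capacity $1/4$. All other branches have capacity 2.

Let $\tau=1-1/(DW)$. In an undamaged tree, the currents at each depth sum to the current $f$ through the root. So the root angle differs from the mean leaf angle by $f\sum_{i=1}^{\log_2(DW)}2^{-i}=\tau f$. Let $\bar a$ be the mean angle drop over the feeders of a vertex. If its trees are undamaged, each surviving tie carries
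$$\frac{\bar a}{1+4\tau}\ \text{ if both ties survive},\qquad\frac{\bar a}{1+2\tau}\ \text{ if one survives}.\tag{9}$$

*The assumptions.* Give sources angle $9/8$ and sinks angle $0$, and extend harmonically to the empty buses. Ties carry at most $9/38<1/4$, and other branches carry at most $9/8$. Source injections and sink withdrawals lie in $[9/8,27/8]$. So (i) and (ii) hold, with $S$ the set of all leaves.

For the eigenvalue bound, take a vector that vanishes on the leaves. For its values $p$ and $c$ at a parent and a child,
$$(p-c)^2\ge(1-2^{-1/2})p^2-(2^{1/2}-1)c^2.$$
Sum this over tree branches. Each internal bus occurs twice as a parent and at most once as a child, which gives the coefficient $3-2\sqrt2$.

*If an independent set exists.* Put $a^*=(1+2\tau)/4\le3/4$. Remove one tie at each of $k$ independent vertices. By (9), their $kD$ distinct bundles have mean feeder flow at most $a^*$. The sinks of a bundle receive at most 4 in total from trees, because each of their at most two subtrees is attached by one branch. Hence
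$$Z(A)\ge kDW(1-a^*)-4kD.\tag{10}$$

*If none exists.* Given any attack, let $J$ be the set of vertices that lose exactly one tie. Either $|J|<k$ or $J$ contains an edge. In both cases $J$ has at most $kD-1$ bundles.

Give the sources of these bundles angle $a^*$, all other sources angle 1, and all sinks angle 0. Extend harmonically, using angle 0 on components without leaves. All angles lie in $[0,1]$, so all limits other than those of the ties hold.

By the maximum principle, the current through a vertex's ties is nonnegative and increases with the source angles. By Rayleigh monotonicity, it does not increase when tree branches are removed and all source angles are equal. Thus (9) bounds each tie flow by $1/4$ at vertices in $J$, and by $1/(1+4\tau)<1/4$ elsewhere.

Sources have zero cost, and tree currents flow into the sinks. Each removed feeder adds at most 1 to the cost. Therefore
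$$Z(A)\le(kD-1)W(1-a^*)+k.$$

The two bounds differ by at least $W/4-4kD-k>2$. Taking $W\le64kD$ makes the reduction polynomial and proves (b). For (a), let $\mathcal H$ be a single vertex and let $W$ grow. Then $n=\Theta(W)$, and the claim follows from (10) and Lemma 6. ∎

## 6 Additional Applications

### 6.1 AC Model

The proof of Lemma 4 tolerates any error that is small relative to $w_b$. The nonlinearity of the AC equations produces errors of exactly this kind.

Fix a scale $0<\sigma\le1$. Write the voltage at bus $b$ as $\exp(\sigma(u_b+i\theta_b))$ with $u_b$ and $\theta_b$ real, and put $z_b=\theta_b-iu_b$. Each branch is a series impedance $\varrho_l+iX_l$, and we set $c_l=1/(X_l-i\varrho_l)$. For a branch with ends $a$ and $b$, the conjugate of the complex power entering at $a$ is exactly $\sigma f_{l,a}(z)$, where
$$f_{l,a}(z)=c_l\,G(u_a,z_a-z_b),\qquad G(u,\zeta)=\zeta\int_0^1e^{\sigma(2u-is\zeta)}\,ds.$$

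The limits are $u_b^-\le u_b\le u_b^+$ at each bus, and $|f_{l,a}|,|f_{l,b}|\le F_l$ and $|\theta_a-\theta_b|\le\Theta_l$ on each surviving branch. The injection $x_b^A(z)$ is the sum of $f_{l,b}(z)$ over surviving branches at $b$.

The costs $\psi_b^A:\mathbb C\to[0,\infty)$ are convex and $\Gamma$-Lipschitz, with $\Gamma\ge1$. They depend on $A$ only through the status of $b$ and its generators. An example is load shed plus $\Gamma$ times the magnitude of the imbalance, minimized over a compact convex set of generation and shedding decisions. Let $Z(A)$ and $Z_\rho(A)$ be the global optima of the resulting nonconvex programs.

Let $\mathcal L$ now have weights $c_l$. An AC network is *$K$-flexible* if the following hold.

- (i′) Each bus has at most $K$ branches and at most $K$ generators, and $\sum_{l\ni b}|c_l|\le K$. All $\Theta_l$ and $|u_b^\pm|$ are at most $K$.
- (ii′) Some state $z^0$ of the intact network has zero cost and satisfies every limit with margin $\delta$. For $b\in S$, $\psi_b$ vanishes within distance $\delta$ of $x_b(z^0)$.
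- (iii′) $\mathcal L_U$ is invertible and $\|\mathcal L_U^{-1}\|_\infty\le K$ for every $U\subseteq B\setminus S$.

Physical angle differences and logarithms of voltage magnitudes are thus at most $\sigma K$ in magnitude. Condition (iii′) again follows from nearby reserves in two broad cases.

**Lemma 7** Assume (i′), that $\mathrm{Re}\,c_l\ge K^{-2}$ for all $l$, and that every bus is within distance $r$ of $S$. Suppose that all branches have the same ratio $\varrho_l/X_l$, or that the network has growth degree $\nu$. Then $\|\mathcal L_U^{-1}\|_\infty$ is bounded in terms of $K$, $r$, and $\nu$ for all $U\subseteq B\setminus S$.

*Proof* In the first case, $\mathcal L$ is a unit complex multiple of the Laplacian with weights $|c_l|$, and the proof of Lemma 2 applies.

In the second case, let $h$ be supported on $U$. Bound each $|h_b|^2$ by $r$ times the sum of squared differences along a shortest path to $S$. Each branch lies on a bounded number of these paths. So $\mathrm{Re}\langle h,\mathcal L_Uh\rangle\ge\gamma\|h\|_2^2$ for some $\gamma=\gamma(K,r)>0$.

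Following [16], fix a bus $a$ and work in its component. Let $E=\mathrm{diag}(e^{\alpha\,\mathrm{dist}(a,b)})_{b\in U}$. Then $\|E\mathcal L_UE^{-1}-\mathcal L_U\|_2\le K(e^\alpha-1)\le\gamma/2$ for a small $\alpha>0$. Hence $\|E\mathcal L_U^{-1}E^{-1}\|_2\le2/\gamma$, and
$$|(\mathcal L_U^{-1})_{ba}|\le(2/\gamma)e^{-\alpha\,\mathrm{dist}(a,b)}.$$
Polynomial growth bounds the sum over $a$. ∎

**Theorem 4** There is $\sigma_0=\sigma_0(K)>0$ such that the following hold for every $K$-flexible AC network with $\sigma\le\sigma_0$. Inequality (8) holds for every nonempty attack of at most $k$ components, with $\Gamma$ the Lipschitz constant of the costs. Moreover, an attack within additive error $\varepsilon$ of the worst can be found with $f(K,k,\varepsilon,\Gamma)\,n$ arithmetic operations and evaluations of flows and costs, for a computable function $f$.

*Proof* Write $G(u,\zeta)=\zeta+\sigma J(u,\zeta)$. On bounded sets, $J$ and its first two derivatives are bounded uniformly in $\sigma\le1$. For bounded arguments $\xi^0,\xi,\chi$ and $w\in[0,1]$, Taylor's theorem gives
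$$J(w\xi^0+(1-w)\xi+\chi)=wJ(\xi^0)+(1-w)J(\xi)+O(w+|\chi|).\tag{11}$$

*Joining two states.* Let $z$ be feasible for the local problem. Define $y_b$, $w_b$, and $\Phi_b$ from its angles as in Lemma 4, so that (2) holds. Put
$$\hat z_b=z_b^0+\Phi_b-i(1-w_b)(u_b-u_b^0).$$
For a surviving branch with ends $a$ and $b$, write $\xi(z)=(u_a,z_a-z_b)$. By (2) and the bounds on $u$,
$$\xi(\hat z)=w_a\xi(z^0)+(1-w_a)\xi(z)+O(\eta w_a).$$

Let $U=B\setminus(S\cup T)$ and $0<\beta\le1$. Let $\mathcal B$ be the set of complex vectors $h$ supported on $U$ with $|h_b|\le\beta w_b$. For $z'=\hat z+h$ with $h\in\mathcal B$, estimate (11) gives
$$f_{l,a}(z')-w_af_{l,a}(z^0)-(1-w_a)f_{l,a}(z)=c_l(h_a-h_b)+O((\eta+\sigma)w_a).$$
The implied constant does not depend on $\beta$. The residuals on $U$ therefore equal $\mathcal L_Uh+E(h)$, where $E$ is continuous and $|E_b(h)|\le C(\eta+\sigma)w_b$.

By (iii′), estimate (3) still holds. If $2KC(\eta+\sigma)\le\beta$, the map $h\mapsto-\mathcal L_U^{-1}E(h)$ sends $\mathcal B$ into itself. Brouwer's theorem then gives $h\in\mathcal B$ for which all residuals on $U$ vanish.

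Every flow, angle difference, voltage coordinate, and injection at a bus $b$ now differs from its $w_b$-weighted combination by $O((\beta+\eta+\sigma)w_b)$. Choose $\beta$, and then $\eta$ and $\sigma_0$, so that this difference is at most $\delta w_b/2$. Each limit is convex in the quantity it constrains, so $z'$ is feasible. As in (4), the cost at each $b\notin T$ is at most $1-w_b$ times its cost under $z$. At terminals, $|x_t^A(z')-x_t^A(z)|=O(w_t)$.

*Locality.* Let $z$ be a global optimum of the local problem, and choose $Y$ as in Theorem 2. The Lipschitz property gives $Z(A)\le Z_\rho(A)+O(\Gamma\sum_{t\in T}w_t)$. This proves (8).

*The algorithm.* The proof of Theorem 3 applies once we can solve a local problem on $N$ buses to a prescribed accuracy. Let $z$ be optimal, and let $0<\alpha\le1$. By (11), after reducing $\sigma_0$ if necessary, the state $\alpha z^0+(1-\alpha)z$ satisfies all local limits with margin $\delta\alpha/2$. Its injections are within $O(\alpha)$ of those of $z$.

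Shift the angles in each component so that one of them is zero. All coordinates then have magnitude $O(N)$. Rounding to a grid of mesh $\alpha/C$ preserves feasibility, and the resulting cost is at most $Z_\rho(A)+O(N\Gamma\alpha)$. Searching the $(2N/\alpha)^{O(N)}$ grid points therefore solves the local problem to that accuracy. Finally, $N\le2Kk\,\mathrm{vol}(\rho)$ is bounded in terms of $K$, $k$, $\varepsilon$, and $\Gamma$. ∎

### 6.2 Defense Planning

Suppose a defender first removes at most $q$ components from the set of targets, in order to minimize the value of the worst remaining attack.

**Corollary 1** Under the hypotheses of Theorem 3 or Theorem 4, a defense within additive error $\varepsilon$ of optimal can be found with at most $(k+1)^q$ calls to the corresponding algorithm. The time is linear in $n$ when the other parameters are fixed.

*Proof* We use the search tree of Scaparra and Church [22], with the same values $\hat Z$ in every call. At each node, maximize $\hat Z$ over the unprotected targets. Any larger defense that lowers this maximum must protect a component of the maximizing attack. Branching on these components to depth $q$ therefore finds a defense that is optimal for $\hat Z$. The result follows from $|\hat Z-Z|\le\varepsilon/2$. ∎

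## 7 Conclusion

For networks with bounded data, uniform branch margins, and nearby reserves, the optimal response to $k$ outages is local. As a result, the worst-case big-$M$ value for DCOPF interdiction is $2^{\Theta(k)}$ regardless of network size. An attack within a fixed additive error of the worst can be found in linear time for fixed $k$. The algorithm also applies to the nonconvex AC model under the conditions of Theorem 4. The lower bounds show that both the margins and the proximity of reserves are needed for size-independent big-$M$ values.

Theorem 1 gives conditions under which caps independent of network size are exact, but it does not validate the numerical caps used in [1]. Doing so would require instance-specific versions of our constants. It also remains open whether the running time can be reduced to $2^{O(k)}n$ for fixed $\varepsilon$, and whether locality persists in the AC model with wide angle limits.
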